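# On piecewise polyhedral monotone operators with only one convex representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximal monotone operator $T$ is represented by a family $\mathcal F(T)$ of convex functions. We determine when this family has only one element, for operators on $\mathbb R^n$ whose graph is a finite union of polyhedra. No cyclic monotonicity is assumed. In this class, uniqueness forces the Fitzpatrick function to be polyhedral and every piece of the graph to be skew. Up to congruence and a trivial factor, the operators in question are exactly those obtained from polytopes having a symmetric slack matrix with zero diagonal. We also attach to each nonempty polytope $P\subset[0,1]^m$ an operator whose family is a singleton if and only if the vertices of $P$ are integral. It follows that recognizing uniqueness is coNP-complete for operators given by affine variational inequalities with rational data and a skew-symmetric matrix.

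*2020 Mathematics Subject Classification.* 47H05, 52B12, 90C33, 68Q17.

*Key words and phrases.* Maximal monotone operators, Fitzpatrick function, self-dual cones, slack matrices, integral polytopes.

## 1. Introduction and Motivation

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone, with graph $G(T)$. Following Fitzpatrick [10], consider the family
$$
\mathcal F(T):=\{h \text{ closed and convex}\mid h(x,v)\ge\langle x,v\rangle \text{ everywhere, with equality on } G(T)\}.
$$
Its smallest element is the Fitzpatrick function $\Phi_T$. Burachik and Fitzpatrick [5], extending an observation of Penot [14] to arbitrary Banach spaces, showed that the family is a singleton when $T$ is the subdifferential of a sublinear function. This raises the problem of finding all operators with that property.

Normal cone operators have the property [2], and a continuous linear monotone operator has it exactly when it is skew [3]. The closest work to ours is that of Armeniakos and Daniilidis [1], who pose the general problem. They prove that a $3$-monotone operator with a singleton family is a subdifferential $\partial f$. In finite dimensions they identify the functions $f$ that occur as sums of a support function and an indicator function of suitably related sets.

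We solve the problem for *piecewise polyhedral* operators, that is, those whose graph is a finite union of polyhedra [13, 15]. This class contains the linear monotone operators, the subdifferentials of convex piecewise linear-quadratic functions, and the solution maps of monotone affine variational inequalities. There are three main results.

* **Rigidity** (Theorem 4.1). If $T$ is piecewise polyhedral and $\mathcal F(T)$ is a singleton, then $\Phi_T$ is polyhedral, and $\langle x-x',v-v'\rangle=0$ for any two points of a convex subset of $G(T)$.
* **Classification** (Theorem 4.2). A polytope with a symmetric slack matrix of zero diagonal has odd dimension $2k+1$, and yields piecewise polyhedral operators on $\mathbb R^k$ with a singleton family. Up to congruence and a trivial factor, every such operator arises in this way. The polyhedral examples of [5] correspond to slack matrices with two off-diagonal blocks.
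* **Integrality and hardness** (Theorems 5.1 and 5.2). Each nonempty polytope $P\subset[0,1]^m$ determines an explicit operator $T_P$ on $\mathbb R^{2m}$, and $\mathcal F(T_P)$ is a singleton exactly when $P$ has integral vertices. For operators given by rational skew affine variational inequalities, deciding uniqueness is coNP-complete.

The last result separates the general problem from the case of subdifferentials. The general problem contains the characterization of perfect graphs. Moreover, unless NP $=$ coNP, uniqueness cannot in general be certified in polynomial time from the data of such a variational inequality. We do not classify operators that are not piecewise polyhedral, and Remark 4.1 shows that they can behave differently.

Our method replaces the epigraph of a representative function by a cone in a space with an indefinite form. This is the usual model of conformal geometry. The two cones of Lemma 2.1(ii) correspond to the convex hull and the invisible domain of pseudo-hyperbolic geometry; see [4]. For positive definite forms, the relation between self-dual cones and slack matrices is studied in [12].

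Section 2 fixes the notation and introduces the cones. Section 3 constructs operators from polytopes. Section 4 proves that the construction is exhaustive, and Section 5 studies the operators $T_P$.

## 2. Preliminaries

Put $Z_n:=\mathbb R^n\times\mathbb R^n$, where $n=0$ is allowed. For $z=(x,v)$ and $z'=(x',v')$ write
$$
\pi(z):=\langle x,v\rangle,\qquad b(z,z'):=\langle x,v'\rangle+\langle x',v\rangle .
$$
The form $b$ has signature $(n,n)$, and $\pi(z-z')=\pi(z)+\pi(z')-b(z,z')$. A subset of $Z_n$ is *skew* if $\pi(z-z')=0$ for any two of its points. We write $\delta_Q$, $\sigma_Q$ and $N_Q$ for the indicator function, the support function and the normal cone operator of a convex set $Q$.

A *motion* is an affine bijection of $Z_n$ that preserves $\pi(z-z')$. Two operators are *congruent* if a motion maps one graph onto the other. For instance, $T$ is congruent to $T^{-1}$, to its partial inverses, and to $T+A$ for every skew-symmetric matrix $A$.

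For a function $h$ on $Z_n$, let $h^\#(z):=\sup_{z'}\{b(z,z')-h(z')\}$. A proper function $h$ is *autoconjugate* if $h=h^\#$. We use two known facts.

**(F1)** [6, 10] If $T$ is maximal monotone, the largest and smallest elements of $\mathcal F(T)$ are
$$
\Psi_T:=\operatorname{cl}\operatorname{conv}(\pi+\delta_{G(T)}),\qquad \Phi_T(z):=\sup_{z'\in G(T)}\{b(z,z')-\pi(z')\}.
$$
Hence $\Phi_T=\Psi_T^\#$ and $\Psi_T=\Phi_T^\#$.

**(F2)** [7] If $h$ is autoconjugate, then $\{h=\pi\}$ is the graph of a maximal monotone operator $T$, and $h\in\mathcal F(T)$.

Let $V$ be a finite-dimensional real space with a nondegenerate symmetric bilinear form $B$. A vector $\xi$ is *null* if $B(\xi,\xi)=0$. An *isometry* is a linear bijection preserving the forms. The dual of a convex cone $C$ is
$$
C^\circ:=\{\eta\in V\mid B(\xi,\eta)\ge0\text{ for all }\xi\in C\},
$$
and $C$ is *self-dual* if $C=C^\circ$. The cone is *pointed* if $C\cap(-C)=\{0\}$.

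The main example is $V_n:=\mathbb R\times Z_n\times\mathbb R$, with the form
$$
B\big((t,z,r),(t',z',r')\big):=tr'+t'r-b(z,z')
$$
of signature $(n+1,n+1)$. Set $\omega:=(0,0,1)$ and $\hat z:=(1,z,\pi(z))$. The null vectors with $t=1$ are exactly the vectors $\hat z$, and
$$
B(\hat z,\hat z')=\pi(z-z'),\qquad B\big(\omega,(t,z,r)\big)=t. \tag{1}
$$
For a proper closed convex function $h$, let $C_h$ be the closed cone generated by $\{1\}\times\operatorname{epi}h$. Its section at $t=1$ is $\operatorname{epi}h$. Put $C_T:=C_{\Psi_T}$. This is the closed convex cone generated by $\omega$ and the vectors $\hat z$ with $z\in G(T)$.

**Lemma 2.1.** *Let $h$ be proper, closed and convex, and let $T$ be maximal monotone.*

(i) *$C_h^\circ=C_{h^\#}$.*

(ii) *$\hat z\in C_T$ if and only if $z\in G(T)$. The family $\mathcal F(T)$ is a singleton if and only if $C_T=C_T^\circ$.*

(iii) *The motions of $Z_n$ are exactly the maps induced on the vectors $\hat z$ by the isometries of $V_n$ that fix $\omega$.*

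*Proof.* (i) Since $\omega\in C_h$, the closed convex cone $C_h^\circ$ lies in $\{t\ge0\}$. Its section at $t=1$ is the nonempty set $\operatorname{epi}h^\#$. Such a cone is the closure of its part in $\{t>0\}$, so it equals $C_{h^\#}$.

(ii) If $z'\in G(T)$, then $B(\cdot,\hat z')\ge0$ on $C_T$ by (1). Hence $\hat z\in C_T$ implies $z\in G(T)$, by maximality. The converse is clear. The second assertion follows from (i) and (F1).

(iii) A linear motion $U$ lifts to $(t,z,r)\mapsto(t,Uz,r)$. The translation by $a$ lifts to
$$
(t,z,r)\mapsto\big(t,\ z+ta,\ r+b(a,z)+t\pi(a)\big).
$$
Conversely, an isometry fixing $\omega$ preserves $t$, so it permutes the vectors $\hat z$. The induced map preserves $\pi(z-z')$ by (1). It is affine because the isometry acts linearly on $V_n/\mathbb R\omega$. □

In particular, having a singleton family is invariant under congruence.

**Lemma 2.2.** *Let $C$ be self-dual, and suppose that it is the closed convex hull of its null vectors. Then $L:=C\cap(-C)$ equals $C^\perp$, and every element of $C$ is a finite sum of null vectors of $C$.*

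*Proof.* The equality $L=C^\perp$ follows from $C=C^\circ$. Write $C=L+C'$, where $C'$ is the intersection of $C$ with a linear complement of $L$. A vector of $C$ is null exactly when its component in $C'$ is null. The pointed cone $C'$ has a compact base. The null vectors of this base form a compact set, whose convex hull is therefore closed and equals the base. □

## 3. Polytopes which produce a singleton family

**Definition 3.1.** A cone is *admissible* if it is self-dual and is generated by finitely many null vectors.

The following dimension count is used both to construct operators and to prove rigidity.

**Proposition 3.1.** *If a space of signature $(p,q)$ contains an admissible cone, then $p=q$.*

*Proof.* We use induction on $\dim V$, the case $V=\{0\}$ being trivial. If $V\ne\{0\}$, an admissible cone $C$ is nonzero, so it contains a null vector $\xi\neq0$. The space $V':=\xi^\perp/\mathbb R\xi$ has signature $(p-1,q-1)$.

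The face $F:=C\cap\xi^\perp$ is generated by the null generators of $C$ that it contains. Since $C$ is polyhedral, $F^\circ=C+\mathbb R\xi$, and therefore
$$
F^\circ\cap\xi^\perp=F+\mathbb R\xi .
$$
So the image of $F$ in $V'$ is admissible, and $p-1=q-1$. □

**Proposition 3.2.** *Let $h$ be polyhedral and autoconjugate on $Z_n$, let $T$ be the operator given by* (F2), *and put $L:=C_h\cap(-C_h)$. Then $T$ is piecewise polyhedral, and the following are equivalent.*

(a) *$\mathcal F(T)=\{h\}$.*

(b) *$C_h$ is admissible.*

(c) *Every face of $C_h$ of dimension $\dim L+1$ consists of null vectors.*

*Proof.* The cone $C_h$ is polyhedral and self-dual. Let $\xi_1,\dots,\xi_N$ generate it. A combination $\sum c_i\xi_i$ with $c\ge0$ is null exactly when $c_ic_jB(\xi_i,\xi_j)=0$ for all $i,j$. The null vectors of $C_h$ thus form a finite union of polyhedral cones. Their section at $t=1$ projects onto $G(T)$, so $T$ is piecewise polyhedral.

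If (a) holds, then $C_h=C_T$, and Lemma 2.2 gives (b). The faces in (c) have the form $L+\mathbb R_+\xi$, their sum is $C_h$, and $L=C_h^\perp$. Hence (b) and (c) are equivalent.

Assume (b) and (c). Clearly $C_T\subset C_h$. Suppose that $\xi\in C_h$ is null and orthogonal to $\hat z$ for some $z\in G(T)$. For $\tau\ge0$, the vector $\hat z+\tau\xi$ is then a null vector of $C_h$ with $t>0$, so it belongs to $C_T$. Dividing by $\tau$ and letting $\tau\to\infty$ gives $\xi\in C_T$. In particular, $L\subset C_T$.

Let $F=L+\mathbb R_+\xi$ be a face as in (c). Since $C_h$ is polyhedral and self-dual, $F=C_h\cap\eta^\perp$ for some $\eta\in C_h$. If $\omega\in F$, then $F=L+\mathbb R_+\omega\subset C_T$, because $\omega\notin L$. Otherwise $B(\omega,\eta)>0$. Write $\eta$ as a sum of null vectors of $C_h$. All of them are orthogonal to $\xi$, and one of them is a positive multiple of some $\hat z$ with $z\in G(T)$. So again $F\subset C_T$.

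Thus $C_T=C_h$, and Lemma 2.1(ii) gives (a). □

**Definition 3.2.** A *null polytope* is a polytope $\Pi$ of positive dimension with $N$ vertices $\xi_1,\dots,\xi_N$ and $N$ facets, together with inequalities $\ell_i\ge0$ defining the facets, such that the *slack matrix* $S_{ij}:=\ell_i(\xi_j)$ is symmetric and has zero diagonal.

Place $\Pi$ in an affine hyperplane, not through the origin, of a space $V$ of dimension $\dim\Pi+1$. Let $C_\Pi$ be the cone over $\Pi$, and extend the $\ell_i$ linearly. The $\ell_i$ separate the points of $V$, so $Sc=0$ if and only if $\sum c_j\xi_j=0$. Therefore
$$
B(\xi_i,\xi_j):=S_{ij}
$$
defines a nondegenerate symmetric form on $V$. Since $B(\xi_i,\cdot)=\ell_i$, the cone $C_\Pi$ is admissible.

Conversely, let $C$ be a pointed admissible cone in a nonzero space. A compact base of $C$ is a polytope with null vertices $\xi_i$. By self-duality, its facets are defined by the functionals $B(\xi_i,\cdot)$. So it is a null polytope.

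**Theorem 3.1.** *Every null polytope $\Pi$ has odd dimension, say $2k+1$. Let $w\ne0$ be a null vector of $C_\Pi$, for example a vertex of $\Pi$. There is an isometry $V\to V_k$ sending $w$ to $\omega$. If it sends $\xi_i$ to $(t_i,z_i,r_i)$, then*
$$
\Big\{\sum c_iz_i\ \Big|\ c\ge0,\ \ \sum c_it_i=1,\ \ c_ic_jS_{ij}=0\text{ for all }i,j\Big\} \tag{2}
$$
*is the graph of a piecewise polyhedral maximal monotone operator $T_{\Pi,w}$ on $\mathbb R^k$. The only element of its family is*
$$
h(z)=\min\Big\{\sum c_ir_i\ \Big|\ c\ge0,\ \ \sum c_it_i=1,\ \ \sum c_iz_i=z\Big\},
$$
*where $\min\emptyset=+\infty$. Different choices of the isometry give congruent operators.*

*Proof.* By Proposition 3.1, $V$ has signature $(k+1,k+1)$ for some $k\ge0$. Witt's extension theorem provides the isometry. Let $C$ be the image of $C_\Pi$.

Since $\omega\in C=C^\circ$, we have $t\ge0$ on $C$. Since $-\omega\notin C$, the functional $t$ does not vanish identically on $C$. The section of $C$ at $t=1$ is therefore a nonempty polyhedron. It is stable under adding $\omega$ and contains no line. So it is the epigraph of a proper polyhedral function, which is the function $h$ above, and $C=C_h$.

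By Lemma 2.1(i), $h$ is autoconjugate. The set (2) is $\{h=\pi\}$, and Proposition 3.2 applies. The last assertion follows from Lemma 2.1(iii). □

*Remark 3.1.* Let $\psi=\sigma_U$, where $U\subset\mathbb R^k$ is a polytope with nonempty interior, vertices $u_j$ and outer facet normals $a_i$. By [5], the only element of $\mathcal F(\partial\psi)$ is $\psi(x)+\delta_U(v)$. Its cone is generated by the vectors $(0,(a_i,0),\psi(a_i))$ and $(1,(0,u_j),0)$. The resulting matrix is
$$
S=\begin{pmatrix}0&R\\R^{\mathsf T}&0\end{pmatrix},\qquad R_{ij}=\psi(a_i)-\langle a_i,u_j\rangle,
$$
where $R$ is the slack matrix of $U$.

## 4. The piecewise polyhedral operators for which $\mathcal F(T)$ has only one element

For an operator $T_0$ on $\mathbb R^k$ with $k\le n$, let $T_0\times0$ denote the operator $(x',x'')\mapsto T_0(x')\times\{0\}$ on $\mathbb R^n$. In the orthogonal decomposition $V_n=V_k\oplus Z_{n-k}$ we have
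$$
C_{T_0\times0}=C_{T_0}\oplus(\mathbb R^{n-k}\times\{0\}). \tag{3}
$$
The second summand is its own orthogonal complement in $Z_{n-k}$. Hence $C_{T_0\times0}$ is self-dual if and only if $C_{T_0}$ is.

**Theorem 4.1.** *Let $T$ be a piecewise polyhedral maximal monotone operator on $\mathbb R^n$, and suppose that $\mathcal F(T)$ has only one element. Then $C_T$ is admissible, $\Phi_T$ is polyhedral, and every convex subset of $G(T)$ is skew.*

*Proof.* Write $C:=C_T$ and $G:=G(T)$. The cone $C$ is self-dual, and Lemma 2.2 applies to it. The proof has four steps.

(Step 1.) We may assume that $C$ is pointed.

(Step 2.) $C$ has finitely many extreme rays in $\{t>0\}$.

(Step 3.) $C$ is polyhedral.

(Step 4.) Convex subsets of $G$ are skew.

*Proof of Step 1.* After a translation, $0\in G$. The space $L=C\cap(-C)=C^\perp$ is orthogonal to $\omega$ and to $\hat0$. Thus $L=\{0\}\times W\times\{0\}$, where $b$ vanishes on $W\times W$ and on $W\times G$. For $z\in G$ and $d\in W$ we have $\widehat{z+d}=\hat z+(0,d,0)\in C$. Hence $G+W=G$.

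By Witt's theorem, we may apply a linear motion and assume that $W=\{((0,x''),0)\mid x''\in\mathbb R^{n-k}\}$. Then $T=T_0\times0$, where $T_0$ is piecewise polyhedral and maximal monotone. By (3), $C_{T_0}$ is self-dual and pointed. The conclusions for $T_0$ imply those for $T$.

From now on $C$ is pointed. It is generated by its extreme rays, and these are null by Lemma 2.2. Write $G=G_1\cup\dots\cup G_J$ with nonempty polyhedra $G_j$, and put $U_j:=\operatorname{span}(G_j-G_j)$. By monotonicity, $\pi\ge0$ on $U_j$. Therefore
$$
W_j:=\{d\in U_j\mid\pi(d)=0\}
$$
is a subspace, and $b$ vanishes on $W_j\times U_j$.

*Proof of Step 2.* Let $\mathcal E$ be the set of $z\in G$ for which there is no $d\ne0$ with $\pi(d)=0$ and $z\pm d\in G$. If such a $d$ exists, the map $\theta\mapsto\widehat{z+\theta d}$ is affine. Then $[z-d,z+d]\subset G$, and $\hat z$ does not span an extreme ray. Consequently, every extreme ray in $\{t>0\}$ is spanned by some $\hat z$ with $z\in\mathcal E$. In particular $\mathcal E\ne\emptyset$. Moreover, whether $z\in\mathcal E$ depends only on the germ of $G-z$ at the origin.

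Fix finitely many affine functions defining the polyhedra $G_j$. Their sign patterns partition $Z_n$ into finitely many relatively open convex cells. The germ of $G-z$ is constant on each cell, so $\mathcal E$ is a union of cells. Choose a cell $\Gamma\subset\mathcal E$ of largest dimension $\gamma$. It suffices to prove that $\gamma=0$.

Translate so that $0\in\Gamma$, and put $E:=\operatorname{span}\Gamma$. Any other cell whose closure contains $0$ has dimension greater than $\gamma$. Hence
$$
\text{all points of }\mathcal E\text{ sufficiently close to }0\text{ lie in }E. \tag{4}
$$
The form $\pi$ is nonnegative on $E$, and it is positive definite there because $0\in\mathcal E$. Thus $-b$ has signature $(n,n-\gamma)$ on the $b$-orthogonal complement $E^\perp$. We shall prove that
$$
D:=\{z\in Z_n\mid(t,z,0)\in C\text{ for some }t\}
$$
is an admissible cone in $(E^\perp,-b)$. Proposition 3.1 then gives $\gamma=0$.

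*The cone $D$ is generated by finitely many null vectors.* Put $G^0:=\{z\in G\mid\pi(z)=0\}$, so that $G^0\subset D$. If $(t,d,0)\in C$, then
$$
(1,\varepsilon d,0)=\varepsilon(t,d,0)+(1-\varepsilon t)\hat0\in C
$$
for all small $\varepsilon>0$. Therefore
$$
d\in D,\ \ \pi(d)=0\quad\Longrightarrow\quad\varepsilon d\in G^0\ \text{ for all small }\varepsilon>0. \tag{5}
$$
The coordinate $r=B(\hat0,\cdot)$ is nonnegative on $C$. So, by Lemma 2.2, each $(t,z,0)\in C$ is a sum of vectors $(t_i,d_i,0)\in C$ with $\pi(d_i)=0$. By (5), $D$ is generated by the points of $G^0$ in any neighbourhood of $0$. Equivalently, it is generated by the polyhedra $G_j\cap W_j$ for which $0\in G_j$. A polyhedron containing the origin generates a polyhedral cone, and the claim follows.

*The cone $D$ is pointed, lies in $E^\perp$, and is contained in its dual.* For $d,d'\in G^0$, monotonicity gives $b(d,d')\le0$. Hence $b\le0$ on $D\times D$. If $\pm d\in D$, this forces $\pi(d)=0$. Then (5) and $0\in\mathcal E$ give $d=0$. Finally, for $d\in G^0$ and all small $u\in E$,
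$$
0\le\pi(d-u)=\pi(u)-b(d,u).
$$
The first term is quadratic in $u$, so $b(d,u)=0$ on $E$.

*The cone $D$ contains its dual in $E^\perp$.* Since $D$ is closed and pointed, a dense subset of that dual consists of the vectors $y\in E^\perp$ such that
$$
b(y,d)<0\quad\text{for all }d\in D\setminus\{0\}. \tag{6}
$$
It suffices to show that each such $y$ belongs to $D$.

Consider the Euclidean unit vectors that span extreme rays of $C$ and are not multiples of any $\hat u$ with $u\in E$. Let $\Omega$ be the closure of this set. It is compact, and $\hat0\notin\Omega$ by (4). If $(t,z,r)\in\Omega$ and $r=0$, then $z\in D\setminus\{0\}$, so $b(y,z)<0$ by (6). Thus $r>0$ on the compact set $\Omega\cap\{b(y,z)\ge0\}$. For some $\varepsilon>0$ it follows that
$$
B\big((1,\varepsilon y,0),(t,z,r)\big)=r-\varepsilon b(y,z)\ge0\quad\text{on }\Omega.
$$
The same inequality holds at $\hat u$ for $u\in E$, since $b(y,u)=0$. So it holds on every extreme ray of $C$. Hence $(1,\varepsilon y,0)\in C^\circ=C$, and $y\in D$.

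This proves that $D$ is admissible. Therefore $\gamma=0$, and $\mathcal E$ is finite.

*Proof of Step 3.* Choose $z_j\in G_j$, and define the polyhedral cones
$$
R_j:=\{(0,d,b(z_j,d))\mid d\in W_j,\ \ G_j+\mathbb R_+d\subset G_j\}.
$$
Each of these vectors is the limit of $\tau^{-1}\,\widehat{z_j+\tau d}$ as $\tau\to\infty$. So $R_j\subset C$.

Let $\xi=(0,d,r)$ span an exposed ray of $C$ other than $\mathbb R_+\omega$. Then $\mathbb R_+\xi=C\cap\eta^\perp$ for some $\eta\in C$ with $B(\omega,\eta)>0$. Decomposing $\eta$ into null vectors of $C$, we find $z\in G$ with $B(\hat z,\xi)=0$, that is, $r=b(z,d)$. Since $\xi$ is null, $\pi(d)=0$, and
$$
\widehat{z+\tau d}=\hat z+\tau\xi\in C\qquad(\tau\ge0).
$$
Thus $z+\mathbb R_+d\subset G$, and some $G_j$ contains $z+\tau d$ for all large $\tau$. Then $d\in W_j$ is a recession direction of $G_j$, and $r=b(z+\tau d,d)=b(z_j,d)$. Hence $\xi\in R_j$, and $\xi$ spans an extreme ray of $R_j$.

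Together with Step 2, this shows that $C$ has finitely many exposed rays. By Straszewicz's theorem [16, Theorem 18.6], the exposed points of a compact base of $C$ are dense in its extreme points. So $C$ is polyhedral, and hence admissible. Its section at $t=1$ is $\operatorname{epi}\Phi_T$, so $\Phi_T$ is polyhedral.

*Proof of Step 4.* On a segment $[z,z']\subset G$, the quadratic function $\pi$ agrees with the polyhedral function $\Phi_T$. It is therefore affine on the segment, which means that $\pi(z-z')=0$. □

We can now state the classification.

**Theorem 4.2.** *Let $T$ be a piecewise polyhedral maximal monotone operator on $\mathbb R^n$. Then $\mathcal F(T)$ has only one element if and only if $T$ is congruent to $T_{\Pi,w}\times0$, where $\Pi$ is a null polytope of dimension at most $2n+1$ and $w$ is a nonzero null vector of $C_\Pi$.*

*Two operators of this form on $\mathbb R^n$ are congruent if and only if an isometry carries one pair $(C_\Pi,w)$ onto the other.*

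*Proof.* Sufficiency follows from Theorem 3.1 and (3).

Conversely, suppose that $\mathcal F(T)$ is a singleton. By Theorem 4.1 and its first step, $T$ is congruent to $T_0\times0$, where $C_{T_0}$ is pointed and admissible. A compact base $\Pi$ of $C_{T_0}$ is a null polytope, and $T_0=T_{\Pi,\omega}$.

For $T=T_{\Pi,w}\times0$, put $L:=C_T\cap(-C_T)$. By (3), the pair $(C_\Pi,w)$ is isometric to the image of $(C_T,\omega)$ in $L^\perp/L$. The last assertion now follows from Lemma 2.1(iii). □

The result of [3] for matrices extends as follows.

**Corollary 4.1.** *Let $T$ be piecewise polyhedral, maximal monotone and at most single-valued on $\mathbb R^n$. Then $\mathcal F(T)$ has only one element if and only if $T(x)=Ax+a$ with $A$ skew-symmetric.*

*Proof.* Such an affine map is congruent to the zero operator, which gives sufficiency.

For necessity, note that the domain of $T$ is a finite union of polyhedra, and its closure is convex [17, Theorem 12.41]. So the domain is convex. For $x,x'$ in the domain, consider
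$$
\theta\mapsto\langle T(x+\theta(x'-x)),\,x'-x\rangle .
$$
By Theorem 4.1, this function is constant on each of finitely many closed intervals covering $[0,1]$. It is therefore constant, and $G(T)$ is skew. By polarization its affine hull is skew as well. Maximality now shows that $G(T)$ is a skew affine subspace of dimension $n$. Since $T$ is at most single-valued, it has the stated form. □

*Remark 4.1.* Piecewise polyhedrality cannot be omitted. Let $K$ be the unit disc of $\mathbb R^2$, let $A$ be a rotation through a right angle, and put $T:=(A+N_K)^{-1}$. This operator is congruent to $\partial\|\cdot\|$, so its family is a singleton by [5].

It is at most single-valued. Indeed, if $Ax+\nu=Ax'+\nu'$ with $\nu\in N_K(x)$ and $\nu'\in N_K(x')$, then $\langle\nu-\nu',x-x'\rangle=0$. Strict convexity of $K$ gives $x=x'$ or $\nu=\nu'=0$, and the second case also yields $x=x'$. The range of $T$ is $K$, so $T$ is not affine.

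## 5. The family $\mathcal F(T_P)$

We first describe a way of presenting operators by finite data. Let $Q\subset\mathbb R^{n+l}$ be a nonempty polyhedron, $A$ a skew-symmetric matrix of order $n+l$, and $a\in\mathbb R^{n+l}$. Define
$$
T(x):=\{v\in\mathbb R^n\mid (v,0)\in A(x,u)+a+N_Q(x,u)\text{ for some }u\in\mathbb R^l\}. \tag{7}
$$
Put $f:=\delta_Q+\langle a,\cdot\rangle$, and set
$$
H(\zeta,\eta):=f(\zeta)+f^*(\eta-A\zeta),\qquad h(x,v):=\inf_uH\big((x,u),(v,0)\big). \tag{8}
$$
The function $H$ is the standard self-dual Lagrangian of $A+\partial f$; see [11]. We call the data *feasible* if $h\not\equiv+\infty$.

**Lemma 5.1.** *If the data are feasible, then $h$ is polyhedral and autoconjugate, $T$ is piecewise polyhedral and maximal monotone, and $h\in\mathcal F(T)$. Otherwise $G(T)$ is empty. Every piecewise polyhedral maximal monotone operator with a singleton family has the form* (7).

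*Proof.* By the Fenchel–Young inequality, $H\ge\pi$, with equality exactly on the graph of $A+\partial f$. Since $H$ is polyhedral, the infimum in (8) is attained when finite. Hence $h\ge\pi$ and $G(T)=\{h=\pi\}$.

The map $(\zeta,\eta)\mapsto(\zeta,\eta-A\zeta)$ preserves $b$, so $H^\#=H$. Let $Y$ be the subspace of all points $((x,u),(v,0))$. Its $b$-orthogonal complement consists of the points $((0,u),(0,0))$. For feasible data, the formula for the conjugate of a sum of polyhedral functions [16, Theorem 20.1] gives
$$
h^\#(x,v)=(H+\delta_Y)^\#\big((x,0),(v,0)\big)=\inf_uH^\#\big((x,u),(v,0)\big)=h(x,v).
$$
Now apply (F2) and Proposition 3.2.

For the last assertion, let $T'$ be such an operator. By Theorem 4.1, $g:=\Phi_{T'}$ is polyhedral and autoconjugate. Take
$$
Q=\operatorname{epi}g,\qquad A(x,u,\rho)=\tfrac12(u,-x,0),\qquad a=(0,0,\tfrac12).
$$
The inclusion in (7) says that $\rho=g(x,u)$ and $(2v-u,x)\in\partial g(x,u)$. The latter condition is $g(x,u)+g(x,2v-u)=2\langle x,v\rangle$, which means that $u$ and $2v-u$ both lie in $T'(x)$. Since $T'(x)$ is convex, such a $u$ exists exactly when $v\in T'(x)$. □

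Let $P\subset[0,1]^m$ be a nonempty polytope. Write $\mathbf 1$ for the vector of ones. Inequalities, the minimum $\wedge$ and the positive part $(\cdot)_+$ are understood coordinatewise. In (7) take
$$
Q:=\{(\lambda,x,u)\in\mathbb R^{3m}\mid\lambda\in P,\ x\ge0,\ u\le x,\ u\le\mathbf 1-\lambda\},
$$
with $A(\lambda,x,u):=(u,0,-\lambda)$ and $a:=0$. This defines an operator on $\mathbb R^{2m}$:
$$
T_P(\lambda,x):=\{(s,y)\mid(s-u,\,y,\,\lambda)\in N_Q(\lambda,x,u)\text{ for some }u\}.
$$
We write points of $Z_{2m}$ as $z=(\lambda,x,s,y)$, so that $\pi(z)=\langle\lambda,s\rangle+\langle x,y\rangle$.

To compute the function $h$ of (8), note that for $\lambda_i,\mu_i\in[0,1]$,
$$
\sup_{\theta\ge0}\{\theta y_i+\lambda_i\min(\theta,1-\mu_i)\}=
\begin{cases}(1-\mu_i)(y_i+\lambda_i)_+&y_i\le0,\\+\infty&y_i>0.\end{cases}
$$
This evaluates $\sigma_Q(s-u,y,\lambda)$. The result is nonincreasing in $u$, so the infimum in (8) is attained at $u=x\wedge(\mathbf 1-\lambda)$. Hence
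$$
h(z)=\max_{\mu\in P}\Big\{\big\langle\mu,\ s-x\wedge(\mathbf 1-\lambda)\big\rangle+\big\langle\mathbf 1-\mu,\ (y+\lambda)_+\big\rangle\Big\} \tag{9}
$$
if $\lambda\in P$, $x\ge0$ and $y\le0$, and $h(z)=+\infty$ otherwise. In particular, $T_P$ is always maximal monotone.

**Theorem 5.1.** *Let $P\subset[0,1]^m$ be a nonempty polytope. Then $\mathcal F(T_P)$ has only one element if and only if every vertex of $P$ belongs to $\{0,1\}^m$.*

*Proof.* Write $\Phi:=\Phi_{T_P}$. We have $\Phi\le h$ and $h=h^\#$. So, by (F1), the family is a singleton exactly when $\Phi=h$.

Suppose first that all vertices are integral. Choose a vertex $\mu$, a vector $\nu\in N_P(\mu)$, and vectors $x'\ge0$, $y'\le0$ with $\langle x',y'\rangle=0$. Set
$$
\beta:=(y'+\mu)_+,\qquad s':=x'\wedge(\mathbf 1-\mu)+\beta+\nu,\qquad z':=(\mu,x',s',y').
$$
The vector $\beta$ vanishes where $\mu_i=0$, and $x'\wedge(\mathbf 1-\mu)$ vanishes where $\mu_i=1$. Thus (9) gives
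$$
h(z')=\langle\mathbf 1,\beta\rangle+\langle\mu,\nu\rangle=\pi(z').
$$
So $z'\in G(T_P)$, and for every $z$,
$$
\Phi(z)\ge\langle\mu,s\rangle+\langle\lambda-\mu,s'\rangle+\langle x,y'\rangle+\langle x',y\rangle. \tag{10}
$$

Let $h(z)=+\infty$. If $\lambda\notin P$, choose $\mu$ and $\nu$ with $\langle\lambda-\mu,\nu\rangle>0$, and multiply $\nu$ by a large number. If $y_i>0$, take $y'=0$ and let $x'_i\to+\infty$. If $x_i<0$, take $x'=0$ and let $y_i'\to-\infty$. In the last two cases $s'$ stays bounded. In all three cases (10) gives $\Phi(z)=+\infty$.

Let $h(z)<+\infty$. Choose a vertex $\mu$ attaining the maximum in (9), and take $\nu=0$. Consider the contribution of coordinate $i$ to the last three terms of (10).

* If $\mu_i=0$, take $y_i'=0$ and $x_i'\in\{0,1\}$. The contribution is $x_i'(\lambda_i+y_i)$, and the better choice gives $(\lambda_i+y_i)_+$.
* If $\mu_i=1$, take $x_i'=0$ and $y_i'\in\{0,-1\}$. The contribution is $\lambda_i-1$ or $-x_i$, and the better choice gives $-\min(x_i,1-\lambda_i)$.

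With these choices, (10) reads $\Phi(z)\ge h(z)$. Hence $\Phi=h$.

Now suppose that $P$ has a vertex $\mu\notin\{0,1\}^m$. Let $z'=(\lambda',x',s',y')\in G(T_P)$. Bounding the maximum in (9) below by its value at $\lambda'$, we get
$$
0=h(z')-\pi(z')\ge\langle\mathbf 1-\lambda',(y'+\lambda')_+\rangle-\langle\lambda',x'\wedge(\mathbf 1-\lambda')\rangle-\langle x',y'\rangle .
$$
The right-hand side is continuous in $(\lambda',x',y')$, and at $(\mu,0,0)$ it equals $\langle\mathbf 1-\mu,\mu\rangle>0$. So there is $\varepsilon>0$ such that
$$
\|(\lambda'-\mu,x',y')\|\ge\varepsilon\quad\text{for all }z'\in G(T_P). \tag{11}
$$

Choose $c$ such that $\mu$ is the unique maximizer of $\langle\cdot,c\rangle$ on $P$, and put
$$
z:=(\mu,\ 2\cdot\mathbf 1,\ c+\mathbf 1-\mu,\ -2\cdot\mathbf 1).
$$
By (9), there is $\rho>0$ such that $h(z+d)=h(z)+\langle\mu,d_s\rangle$ for all $d=(0,d_x,d_s,d_y)$ with $\|d\|\le\rho$. For $z'\in G(T_P)$ we have $b(z+d,z')-\pi(z')\le h(z+d)$. Therefore
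$$
b(z,z')-\pi(z')\le h(z)-\langle\lambda'-\mu,d_s\rangle-\langle x',d_y\rangle-\langle y',d_x\rangle .
$$
Minimize over $d$, use (11), and take the supremum over $z'$. This gives $\Phi(z)\le h(z)-\rho\varepsilon<h(z)$. □

By [8], a graph on $m$ vertices is perfect exactly when the polytope
$$
P=\Big\{\lambda\in[0,1]^m\ \Big|\ \sum_{i\in K}\lambda_i\le1\text{ for every clique }K\Big\}
$$
has integral vertices. This gives the following consequence.

**Corollary 5.1.** *A finite graph is perfect if and only if the family $\mathcal F(T_P)$ of the polytope above has only one element.*

The operators $T_P$ need not be subdifferentials in disguise. This remains true if we allow all isometries of $V_n$, including those which move $\omega$.

**Corollary 5.2.** *Let $P=[0,1]^m$ with $m\ge2$. Then $\mathcal F(T_P)$ has only one element, but $C_{T_P}$ is not isometric to $C_{\partial f}$ for any proper closed convex function $f$. In particular, $T_P$ is not congruent to a subdifferential.*

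*Proof.* For $\mu\in\{0,1\}^m$, put $z_\mu:=(\mu,0,\mu,0)\in G(T_P)$. The triple $(\lambda,x,y)=(\mu,0,0)$ is an extreme point of $P\times\mathbb R^m_+\times\mathbb R^m_-$, and
$$
h(\mu,0,s,0)=\sigma_P(s-\mu)+\langle\mathbf 1,\mu\rangle .
$$
Since $P$ has interior, $h$ is not affine on any nondegenerate segment centred at $z_\mu$. So $\hat z_\mu$ spans an extreme ray of $C_{T_P}$. Moreover, $B(\hat z_\mu,\hat z_{\mu'})=\|\mu-\mu'\|^2$. The cone thus has $2^m\ge4$ pairwise nonorthogonal extreme rays.

Suppose that $C_{\partial f}$ is isometric to it. Then $C_{\partial f}$ is pointed and admissible, and it is the cone of the function $f(x)+f^*(v)$. We show that its extreme rays fall into three classes, each consisting of mutually orthogonal rays. This is a contradiction.

An extreme ray with $t>0$ corresponds to a pair of extreme points, one of $\operatorname{epi}f$ and one of $\operatorname{epi}f^*$. If $(x,v)$ and $(x',v')$ give extreme rays, then so do $(x,v')$ and $(x',v)$. All four points lie in $G(\partial f)$, which forces $\langle x-x',v-v'\rangle=0$. These rays form the first class.

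The section at $t=0$ is the epigraph of the recession function, which is again separable. An extreme ray spanned by $(0,(d,d'),r)$ therefore has $d=0$ or $d'=0$. These conditions define the other two classes. □

Finally, we determine the complexity of the problem. The polyhedron $Q$ is given by linear inequalities.

**Theorem 5.2.** *Given $n$ and rational data $(Q,A,a)$, it is coNP-complete to decide whether* (7) *defines a maximal monotone operator whose family has only one element. The problem remains coNP-hard for feasible data with all coefficients in $\{-1,0,1\}$.*

*Proof.* *Hardness.* Ding, Feng and Zang [9] proved that it is coNP-complete to decide, for a $0/1$ matrix $M$, whether
$$
R:=\{\lambda\in\mathbb R^m\mid\lambda\ge0,\ M\lambda\ge\mathbf 1\}
$$
has only integral vertices. We may assume that $M$ has no zero row. Put $P:=R\cap[0,1]^m$. We check that $P$ has only integral vertices if and only if $R$ does.

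A coordinate greater than $1$ of a point of $R$ can be perturbed in both directions. So every vertex of $R$ lies in the cube and is a vertex of $P$.

Conversely, suppose that the vertices of $R$ are integral, and let $\lambda\in P$. Then $\lambda\ge\lambda'$ for some convex combination $\lambda'$ of integral points of $P$. Thus $\lambda$ lies in the box $[\lambda',\mathbf 1]$. Each vertex of this box is obtained from $\lambda'$ by replacing some coordinates by $1$. Such a replacement is affine and maps integral points of $P$ to integral points of $P$. So $\lambda$ is a convex combination of integral points of $P$.

The data of $T_P$ are feasible, have coefficients in $\{-1,0,1\}$, and can be written down in polynomial time. Theorem 5.1 completes the reduction.

*Membership in coNP.* We use three standard facts from [18]. Linear programming is solvable in polynomial time. The linear hull of a cone given by rational linear inequalities is computable in polynomial time. Such a cone has a set of generators each of polynomial size.

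Write $Q=\{\zeta\mid K\zeta\le c\}$. By linear programming duality, $(x,v,r)\in\operatorname{epi}h$ if and only if there are $u$ and $\theta\ge0$ such that, with $\zeta=(x,u)$,
$$
K\zeta\le c,\qquad K^{\mathsf T}\theta=(v,0)-A\zeta-a,\qquad r\ge\langle a,\zeta\rangle+\langle c,\theta\rangle .
$$
Infeasible data are therefore recognized in polynomial time. For feasible data, homogenizing this system exhibits $C_h$ as a projection of a polyhedral cone $\widetilde C$ with a description of polynomial size.

For $\xi\in C_h$, the smallest face containing $\xi$ has linear span
$$
L(\xi):=\{d\mid\tau\xi+d\in C_h\text{ and }\tau\xi-d\in C_h\text{ for some }\tau\ge0\}.
$$
This space is again a projection of an explicitly given polyhedral cone, so its dimension is computable in polynomial time. Note that $L(0)=C_h\cap(-C_h)$.

By Proposition 3.2(c), the family has more than one element if and only if some $\xi\in C_h$ satisfies
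$$
B(\xi,\xi)>0,\qquad\dim L(\xi)=\dim L(0)+1 .
$$
The projections of the generators of $\widetilde C$ generate $C_h$. Hence every face of dimension $\dim L(0)+1$ contains one of them outside $L(0)$. So, if such a vector $\xi$ exists, it can be chosen of polynomial size. It is then a certificate of non-uniqueness that can be checked in polynomial time. □
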